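# Counting the Optimal Projections for Quadratic Discriminant Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quadratic discriminant analysis (QDA) can be stabilized by first projecting the data onto the line with the least classification error. The consistency theory of this method assumes that the line is unique. In this work, we ask how many optimal lines two Gaussian classes can have. We show that in every dimension $p$, and at every error level, there is a model with exactly $p$ optimal directions, no two of them related by a symmetry. Nevertheless, the optimal directions obey a bound that is free of the dimension. If the optimal error is $\varepsilon$, their Fisher ratios add up to at most a finite number $S(\varepsilon)$, and the best such bound has exact order $1/\varepsilon$ as $\varepsilon\to0$. In particular, the largest possible number of optimal directions that separate the class means by at least one pooled standard deviation is of order $1/\varepsilon$.

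## 1 Introduction

Linear discriminant analysis (LDA) reduces a two-class problem to a single direction (Fisher, 1936). For Gaussian classes with a common covariance, this direction is the only one that minimizes the classification error. For unequal covariances, Wu and Hao (2022) proposed QDA by projection (QDAP), which looks for the direction in which one-dimensional (1D) QDA has the least error. They compute the direction by local descent from two starting points, and prove consistency when the population minimizer is unique. They observe that a symmetry of the model can destroy uniqueness, and expect uniqueness to hold in general.

This leads to a basic question. Apart from symmetry, how many different directions can be optimal at once? A projection can exploit a difference in means, a smaller variance in the first class, or a smaller variance in the second. One might therefore guess that the answer is a small constant. We show that there is no such constant, although ties are confined to a null set of models. In dimension $p$ there can be exactly $p$ optimal directions, and all nearby models then have at least $p$ local minimizers.

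Our main result is that the optimal directions share a limited budget. The sum of their Fisher ratios is bounded in terms of the optimal error $\varepsilon$ alone, and we determine the order of the best bound, which is $1/\varepsilon$. The proofs start from an elementary differential equation for the level curves of the 1D error. It shows that these curves are concave, and it turns the counting problem into a problem of rational interpolation. We consider two Gaussian classes with equal prior probabilities throughout.

## 2 Optimal Directions for 1D QDA

### 2.1 Level curves of the classification error

Let $X\mid\{Y=k\}\sim\mathcal N(\mu_k,\Sigma_k)$, $k=0,1$, be two different distributions on $\mathbb R^p$ with positive definite covariances. Put $\delta=\mu_0-\mu_1$ and $\Sigma_t=(1-t)\Sigma_0+t\Sigma_1$ for real $t$. A *direction* is a nonzero vector $\alpha$ up to a scalar. Define

$$
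x(\alpha)=\frac{\alpha^T\Sigma_0\alpha}{\alpha^T\Sigma_1\alpha},\qquad
z(\alpha)=\frac{(\alpha^T\delta)^2}{\alpha^T\Sigma_1\alpha},\qquad
J(\alpha)=\frac{(\alpha^T\delta)^2}{\alpha^T\Sigma_{1/2}\alpha}=\frac{2z}{1+x}.
$$

Here $J$ is the Fisher ratio. The error of QDA applied to $\alpha^TX$ is $E(\alpha)=\mathcal E(x(\alpha),z(\alpha))$, where $\mathcal E(x,z)$ is the Bayes error between $\mathcal N(0,x)$ and $\mathcal N(\sqrt z,1)$. A direction is *optimal* if it minimizes $E$. The minimum exists and lies in $(0,1/2)$.

The closed form of $\mathcal E$ involves four values of the normal distribution function $\Phi$ (Wu and Hao, 2022, Theorem 1). Its level curves are simpler.

**Proposition 1.** *Let $0<\varepsilon<1/2$. There are $x_*\in(0,1)$ and a strictly concave $C^1$ function $\ell$ on $[x_*,1/x_*]$, vanishing at both ends, such that*

$$
\mathcal E(x,z)\ge\varepsilon\iff x_*\le x\le1/x_*\ \text{ and }\ z\le\ell(x),
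$$

*with equality exactly when $z=\ell(x)$. On $[x_*,1]$, the function $\ell$ is $C^\infty$ and $\ell'>0>\ell''$. On $[x_*,1)$ it is analytic, and $q=\ell/(1-x)$ solves*

$$
xq'=\xi\coth\xi,\qquad \xi^2=\frac{x\,q\,(q+\lambda)}{(1-x)^2},\qquad\lambda=\log\frac1x. \tag{2.1}
$$

We describe the curve by its tangents. For $x_*\le x\le1$, let

$$
u=\frac{\ell(x)}{\ell'(x)}-(x-x_*),\qquad M(u)=\ell'(x),\qquad F(u)=uM(u). \tag{2.2}
$$

Since $du/dx=-\ell\ell''/\ell'^2$, the variable $u$ increases from $0$ to a value $u_{\max}$, which turns out to be $1+x_*$. The tangent at $x$ is the line $x'\mapsto M(u)(x'-x_*+u)$. Direct calculation gives

$$
F=\ell-(x-x_*)\ell',\qquad F'(u)=(x-x_*)\,\ell'^2/\ell>0\quad(u>0). \tag{2.3}
$$

The objects $x_*,\ell,M,F$ depend on $\varepsilon$ only.

### 2.2 Location of the optimal directions

**Theorem 1.** *Let $x_*$ correspond to $\varepsilon=\min E$.*

1. *Every local minimizer of $E$ with $J>0$ has the form $\Sigma_t^{-1}\delta$, for a real $t$ such that $\Sigma_t$ is positive definite.*
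2. *The optimal directions with $J=0$ are exactly those in $\ker(\Sigma_0-x_*\Sigma_1)\cup\ker(\Sigma_1-x_*\Sigma_0)$.*
3. *There are finitely many optimal directions with $J>0$.*
4. *For every $\Sigma_0,\Sigma_1$ and Lebesgue almost every $\delta$, the optimal direction is unique.*

The form $\Sigma_t^{-1}\delta$ is classical; see Section 5. By parts 1 and 2, an optimal direction can be found by searching over the scalar $t$ and comparing with two extreme eigenvectors of $\Sigma_1^{-1}\Sigma_0$. By parts 2 and 3, infinitely many optimal directions can only come from a repeated eigenvalue, that is, from a rotational symmetry. Part 4 confirms the expectation of Wu and Hao.

## 3 The Number of Optimal Directions

The finite set in Theorem 1 can be arbitrarily large at any error level.

**Theorem 2.** *For every $p\ge1$ and every $\varepsilon\in(0,1/2)$, there is a model on $\mathbb R^p$ with $\min E=\varepsilon$ and exactly $p$ optimal directions. They are linearly independent, have $J>0$, and have distinct variance ratios $x<1$.*

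An affine map that preserves or exchanges the two classes preserves or inverts $x$. Hence no two of these directions are related by a symmetry. The theorem has the following consequences for computation and estimation.

**Corollary 1.** *Consider a model from Theorem 2.*

1. *For all parameters in a neighborhood of this model, $E$ has at least $p$ local minimizers.*
2. *Let $\hat\alpha^n$ be the QDAP direction, which minimizes $E$ with sample means and covariances from $n$ observations per class plugged in. Then $\hat\alpha^n$ converges in distribution to a law on the $p$ optimal directions that gives each of them positive probability.*

We now turn to the bound. Define

$$
S(\varepsilon)=\sup\sum_{\alpha\text{ optimal}}J(\alpha),
$$

where the supremum is over all dimensions and all models with $\min E=\varepsilon$. The symmetric families in Theorem 1(2) contribute nothing to the sum.

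**Theorem 3.** *$S(\varepsilon)$ is finite for every $\varepsilon\in(0,1/2)$. Moreover, there are absolute constants $c,C,\varepsilon_0>0$ such that*

$$
\frac c\varepsilon\le S(\varepsilon)\le\frac C\varepsilon\qquad\text{for }0<\varepsilon\le\varepsilon_0.
$$

Thus, when $\varepsilon$ is fixed and there are many optimal directions, most of them barely separate the class means. The lower bound is attained by directions with $J\ge1$, which gives a counting statement.

**Corollary 2.** *For $\varepsilon\le\varepsilon_0$, the largest number of optimal directions with $J\ge1$, over all dimensions and all models with $\min E=\varepsilon$, lies between $c/\varepsilon$ and $C/\varepsilon$.*

## 4 Explicit Models

Models that attain the order $1/\varepsilon$ can be written down from the level curve. Let $M[u,v]=\{M(u)-M(v)\}/(u-v)$, with $M[u,u]=M'(u)$, and likewise for $F$.

**Proposition 2.** *There are absolute constants $c_1,\varepsilon_0>0$ with the following property. Let $\varepsilon\le\varepsilon_0$ and $2\le p\le c_1/\varepsilon$. Take any distinct $u_1,\dots,u_p\in[9x_*,16x_*]$, and set*

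$$
\delta_j=M(u_j),\qquad(\Sigma_1)_{jk}=-M[u_j,u_k],\qquad(\Sigma_0-x_*\Sigma_1)_{jk}=F[u_j,u_k]. \tag{4.1}
$$

*Then $\Sigma_0$ and $\Sigma_1$ are positive definite, and $\min E=\varepsilon$. The optimal directions are exactly the $p$ coordinate axes, and each has $J\ge1$.*

In this model every single feature has error $\varepsilon$, and every linear combination of two or more features is strictly worse.

Here is an informal explanation of the rate. Let $L=\log(1/x_*)$. For $|u|$ up to order $1/L$, the function $M$ resembles the Stieltjes transform of a positive measure, and the matrices (4.1) resemble Gram matrices. The resemblance ends at the scale $1/L$. This limits the nodes by a Blaschke-type condition $\sum\sqrt{u_j}=O(L^{-1/2})$. Nodes of size $x_*$ can therefore number about $(x_*L)^{-1/2}$, which is of order $1/\varepsilon$.

## 5 Discussion

We have shown that the number of optimal directions for QDAP is unbounded without any symmetry, and that their total Fisher ratio has maximal order $1/\varepsilon$. Exact ties are exceptional by Theorem 1(4), but the local minima they create persist on open sets of models.

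We comment on related work. Anderson and Bahadur (1962) described the admissible *linear* rules by positive definite combinations of $\Sigma_0$ and $\Sigma_1$. Peterson and Mattson (1966) obtained directions of the form $\Sigma_t^{-1}\delta$ for a broad class of criteria, and Kadota and Shepp (1967) treated equal means. Theorem 1(1) is a version of these results for local minimizers of the quadratic rule, with positive definiteness supplied by Proposition 1. Guseman, Peters and Walker (1975) differentiated the projected Bayes error in order to minimize it numerically. Other projection criteria are studied by Gaynanova and Wang (2019), Hofmeyr, Kamper and Melonas (2020), and Chen and Kortje (2024). We know of no earlier result that counts the optimal directions.

Several tools are borrowed. The matrices (4.1) are those of Löwner (1934), and their use to build a model from interpolation data is familiar in systems theory (Mayo and Antoulas, 2007). Placing poles ever closer to a square-root singularity, as we do for Theorem 2, recalls Newman (1964). Lemma 4 below is a perturbed form of the Stieltjes property of the Lambert function (Kalugin et al., 2012).

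Some questions remain. The constant $C$ in Theorem 3 comes from a compactness argument, and we do not know whether $\varepsilon S(\varepsilon)$ converges. We have not determined whether a model on $\mathbb R^p$ can have more than $p$ isolated optimal directions. Unequal priors are not treated here.

## A Appendix

Below, $c$ and $C$ denote positive constants that may change from line to line. They are absolute unless a dependence is indicated.

### A.1 Proof of Proposition 1

*The equation.* Let $x<1$, $d=\sqrt z$ and $q=z/(1-x)$. Let $p_0,p_1$ be the densities of $\mathcal N(0,x)$ and $\mathcal N(d,1)$. Then $p_0>p_1$ exactly on $(t_0-h,t_0+h)$, where

$$
t_0=-\frac{dx}{1-x},\qquad h^2=\frac{x(q+\lambda)}{1-x}>t_0^2.
$$

At $t_0\pm h$ both densities equal $Pe^{\pm\xi}$, where $P>0$ and $\xi=dh/(1-x)$. This $\xi$ agrees with (2.1). Differentiate $T=1-2\mathcal E=\int_{t_0-h}^{t_0+h}(p_0-p_1)$, using $\partial_dp_1=-p_1'$ and $\partial_xp_0=p_0''/2$. The boundary terms vanish, and

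$$
\partial_zT=\frac{P\sinh\xi}{d}>0,\qquad\partial_xT=-\frac Px(h\cosh\xi+t_0\sinh\xi)<0.
$$

The function $\mathcal E$ is continuous and tends to $0$ as $z\to\infty$ or $x\to0$. Also $\mathcal E(1,z)=\Phi(-\sqrt z/2)$, and exchanging the classes gives $\mathcal E(x,z)=\mathcal E(1/x,z/x)$. This yields $x_*$ and a continuous $\ell$ describing $\{\mathcal E\ge\varepsilon\}$, with $\ell(x)=x\ell(1/x)$. With $H=\xi\coth\xi$, implicit differentiation gives

$$
\ell'=\frac{1-x}xH-q>0,
$$

which is equivalent to (2.1). Since $H$ is analytic in $\xi^2$, the function $\ell$ is analytic on $[x_*,1)$.

*Concavity.* Let $x_*<x<1$, and put

$$
y=2\xi,\qquad\kappa=\frac{d\log H}{d\log\xi^2}=\frac12\Big(1-\frac y{\sinh y}\Big),\qquad Q=\frac Hq+\frac{H-1}{q+\lambda}.
$$

By (2.1), $x(\log\xi^2)'=(1+x)/(1-x)+Q$. Hence

$$
\ell''=-\frac{(1-x)H}{x^2}\Big\{(1-\kappa)\frac{1+x}{1-x}-\kappa Q\Big\}.
$$

Let $s=\sinh(\lambda/2)=(1-x)/(2\sqrt x)$. Then $q(q+\lambda)=y^2s^2$ and $\lambda\le2s$, so $2q+\lambda=(\lambda^2+4y^2s^2)^{1/2}\le2s(1+y)$. Using $2H=y+2y/(e^y-1)$, we get

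$$
sQ=\frac{(2H-1)(2q+\lambda)+\lambda}{2y^2s}\le1+\frac{2(1+y)}{y(e^y-1)}\le1+\frac{2y}{\sinh y-y}=\frac{1-\kappa}\kappa .
$$

The second inequality is $(1+y)(\sinh y-y)\le y^2(e^y-1)$, which holds coefficient by coefficient. Since $H\ge1$ and $\kappa<1/2$, it follows that $\ell''\le-(1-\sqrt x)^2/(2x^2)$. By continuity this also holds at $x_*$.

*The point $x=1$.* Write $x=g^2$ and $\ell=(1+g)^2B(g)$. Then $B(1)=b$, where $\Phi(-\sqrt b)=\varepsilon$. With $\lambda=-2\log g$, we have

$$
\xi=\frac{gB\Theta}{(1-g)^2},\qquad\Theta=\Big\{1+\frac{\lambda(1-g)}{B(1+g)}\Big\}^{1/2}.
$$

Equation (2.1) becomes $B'=\frac{2(1-g)}{g(1+g)}\{H-gB/(1-g)^2\}$, that is,

$$
B'=a(g,B)+\rho(g,B),\qquad a=\frac{2\lambda}{(1+g)^2(1+\Theta)},\qquad\rho=\frac{2(1-g)}{g(1+g)}\,\frac{2\xi}{e^{2\xi}-1}. \tag{A.1}
$$

Near $(1,b)$ the function $a$ is analytic. The function $\rho$, extended by zero for $g\ge1$, is $C^\infty$ there. Let $\bar B$ be the analytic solution of $\bar B'=a(g,\bar B)$ with $\bar B(1)=b$. Then $B$ is $C^\infty$ up to $g=1$ and has the same Taylor series there as $\bar B$.

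In particular, $B'(1)=0$ and $B''(1)=-1/2$. So the left derivatives of $\ell$ at $1$ are $\ell'=2b=\ell(1)/2$ and $\ell''=-(b+1)/2$. The symmetry $\ell(x)=x\ell(1/x)$ now shows that $\ell$ is $C^1$ and strictly concave on its whole domain. ∎

We record two facts for later use. First, subtracting the equations for $B$ and $\bar B$ gives

$$
\bar B(g)-B(g)=\int_g^1\exp\Big(-\int_g^tk\Big)\rho(t,B(t))\,dt>0\qquad(g<1), \tag{A.2}
$$

wherever both are defined. Here $k$ is the difference quotient of $a$ in its second argument, taken between $B$ and $\bar B$.

Second, $u(x)$ has a zero of order exactly two at $x_*$. Therefore $\ell$ and $M$ are analytic functions of $\sqrt u$ near $0$, and

$$
\ell=O(\sqrt u),\qquad M(u)=M(0)-c_\varepsilon\sqrt u+O(u),\qquad c_\varepsilon>0. \tag{A.3}
$$

### A.2 Optimal Directions as Contacts

Fix $\varepsilon$. If $\Sigma_0\succeq x_*\Sigma_1$, simultaneous diagonalization gives

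$$
m(u):=\delta^T\{\Sigma_0+(u-x_*)\Sigma_1\}^{-1}\delta=\sum_i\frac{d_i}{u+\nu_i},\qquad d_i,\nu_i\ge0 .
$$

A *contact* is a point $u\in(0,u_{\max}]$ with $m(u)=M(u)$.

**Lemma 1.**

1. *If $E\ge\varepsilon$ everywhere, then $\Sigma_0\succeq x_*\Sigma_1$ and $m\le M$ on $(0,u_{\max}]$. The map $u\mapsto\{\Sigma_0+(u-x_*)\Sigma_1\}^{-1}\delta$ is a bijection from the contacts to the directions with $E=\varepsilon$, $z>0$ and $x\le1$. Under this bijection, $u$ and $x$ are related by (2.2).*
2. *If $x_*\Sigma_1\prec\Sigma_0\preceq\Sigma_1$ and $m\le M$, then $E\ge\varepsilon$ everywhere, and every direction with $E=\varepsilon$ comes from a contact.*

*Proof.* By the Cauchy–Schwarz inequality, $m(u)=\max_\alpha z/(x-x_*+u)$. If $\delta\ne0$, the stated direction is the only maximizer. In part 1, every $\alpha$ satisfies $x\ge x_*$ and

$$
z\le\ell(x)\le M(u)(x-x_*+u).
$$

By strict concavity, equality holds throughout exactly when $(x,z)$ is the point of tangency. This proves part 1.

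In part 2, every $\alpha$ has $x\in(x_*,1]$. For the corresponding $u$, we get $z\le m(u)(x-x_*+u)\le\ell(x)$. Since $\ell(x)>0$, part 1 completes the proof. ∎

For $k=1,2$, let $\mathcal S_k$ be the class of functions

$$
\psi(u)=\int_{[0,\infty]}\Big(\frac{1+\nu}{u+\nu}\Big)^kd\omega(\nu),
$$

where $\omega$ is a finite positive measure and the integrand equals $1$ at $\nu=\infty$. Both classes are invariant under rescaling of $u$. We have $m\in\mathcal S_1$ and $(um)'\in\mathcal S_2$. From $|u+\nu|\ge(|u|+\nu)\cos(\frac12\arg u)$ we obtain

$$
|\psi(u)|\le\psi(1)\Big\{\frac{\max(1,1/|u|)}{\cos(\frac12\arg u)}\Big\}^k,\qquad u\in\mathbb C\setminus(-\infty,0]. \tag{A.4}
$$

By weak compactness of measures, any sequence in $\mathcal S_k$ with $\psi(1)$ bounded has a subsequence that converges to a member of $\mathcal S_k$, locally uniformly on the slit plane.

**Lemma 2.** *If $m\in\mathcal S_1$ and $m\le M$, then $M-m$ has no zero of infinite order in $(0,u_{\max}]$.*

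*Proof.* The function $M-m$ is analytic on $(0,u_{\max})$ and $C^\infty$ up to $u_{\max}$. So it suffices to exclude such a zero at $u_{\max}$.

Apply (2.2), with the same $x_*$, to $\bar\ell=(1+g)^2\bar B$. Since $\bar\ell''(1)<0$, this defines a function $\bar M$ that is analytic near $u_{\max}$ and has the same Taylor series there as $M$. A zero of infinite order would force $m=\bar M$ near $u_{\max}$. However, for $x<1$ near $1$ and $u=u(x)$, the concavity of $\bar\ell$ and (A.2) give

$$
\bar M(u)\ge\frac{\bar\ell(x)}{x-x_*+u}>\frac{\ell(x)}{x-x_*+u}=M(u).
$$

This contradicts $m\le M$. ∎

We also need two standard consequences of Jensen's formula.

**Lemma 3.** *Let $G$ be bounded and holomorphic on a domain $D$. Let $G(v_0)\ne0$ and $K=\log(\sup|G|/|G(v_0)|)$.*

1. *If $D=\{|v-r|<r\}$ and $v_0\in[r/2,r]$, then the zeros of $G$ in $(0,r]$ have sum at most $6rK$.*
2. *If $D$ is the $1/10$-neighborhood of a real segment $I\ni v_0$, then $G$ has at most $Ce^{C|I|}K$ zeros in $I$.*

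*Proof.* The Green function of $D$ with pole $v_0$, summed over the zeros of $G$, is at most $K$. In case 1, the explicit formula for a disc shows that it is at least $v/(6r)$ at $v\in(0,r]$. In case 2, it is at least $\log2$ within distance $1/20$ of $v_0$. By Harnack's inequality it is then at least $ce^{-C|I|}$ on $I$. ∎

### A.3 Proof of Theorem 1

1\. Let $\alpha$ be a local minimizer with $z>0$. Exchanging the classes if necessary, assume $x(\alpha)\le1$. For this part only, use the curve at level $E(\alpha)$, and let $u$ correspond to $x(\alpha)$. Put $A=\Sigma_0+(u-x_*)\Sigma_1$.

For $\beta$ near $\alpha$, the point $(x(\beta),z(\beta))$ lies on or below the curve, and hence on or below its tangent. So the quadratic form $M(u)\beta^TA\beta-(\beta^T\delta)^2$ is nonnegative near $\alpha$ and vanishes at $\alpha$. It is therefore positive semidefinite, and $M(u)A\alpha=(\alpha^T\delta)\delta$.

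Suppose $A\beta=0$ for some $\beta\ne0$. Then $\beta^T\delta=0$, and the form vanishes at $\alpha+s\beta$ for all $s$. By strict concavity, $z(\alpha+s\beta)$ is constant for small $s$. This is impossible, since its numerator is a nonzero constant and its denominator is strictly convex. Thus $A\succ0$, and $A$ is a positive multiple of some $\Sigma_t$.

2\. By Proposition 1, both matrices are positive semidefinite. Their kernels thus consist of the vectors with $x=x_*$ and $x=1/x_*$. These are the zeros of $\ell$, and the claim follows from $0\le z\le\ell(x)$.

3\. By Lemma 2, the contacts cannot accumulate in $(0,u_{\max}]$. They cannot accumulate at $0$ either, because $M-m$ is meromorphic in $\sqrt u$ there and is not identically zero. Apply Lemma 1 to both orderings of the classes.

4\. For almost every $\delta$, no eigenspace of $\Sigma_1^{-1}\Sigma_0$ is orthogonal to $\delta$. By part 2, all optimal directions then have $z>0$.

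The error $E(\alpha)$ is Lipschitz in $\delta$, uniformly in $\alpha$, because the total variation distance between translates of a fixed Gaussian is at most a constant times the shift. So $\min E$ is differentiable at almost every $\delta$. At such a point its gradient equals $\nabla_\delta E(\alpha)$ for every optimal $\alpha$. Since $\partial_z\mathcal E<0$, this gradient is a nonzero multiple of $\alpha$, and so it determines the direction. ∎

### A.4 Proofs of Theorem 2 and Corollary 1

**Proof of Theorem 2.** By induction on $p$, we construct $m=\sum_{i\le p}d_i/(u+\nu_i)$, with $d_i>0$ and distinct $\nu_i\in(0,1-x_*)$, with the following properties. The function $M-m$ is nonnegative on $[0,u_{\max}]$ and has exactly $p$ zeros $u_j$. These zeros are interior, and the second derivative is positive at each. For $p=0$, take $m=0$.

Given such an $m$ with weight vector $d^0$, let $\Delta=M(0)-m(0)>0$. Write $m_d$ for the function with the same poles and weights $d$. Consider

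$$
G(u)=G_0(u)-\frac{t\nu}{u+\nu},\qquad G_0=M-m_d,\qquad0\le t\le2\Delta,
$$

where $\nu>0$ is small. By (A.3), there are $\eta\in(0,u_{\max})$ and $K$ such that, for all $d$ near $d^0$ and $0<u\le\eta$,

$$
\Delta/2\le G_0\le3\Delta/2,\qquad0<-G_0'\le Ku^{-1/2},\qquad G_0''\ge-G_0'/(4u).
$$

On $[\eta,u_{\max}]$, the function $G$ is a small smooth perturbation of $M-m$. It has one nondegenerate local minimum near each $u_j$ and is positive away from these points. At $\nu=0$ and $d=d^0$, the Jacobian of the $p$ minimum values with respect to $d$ is the nonsingular Cauchy matrix $-(1/(u_j+\nu_i))$. The implicit function theorem gives continuous weights $d(t,\nu)$ that make all $p$ values zero. They tend to $d^0$ as $\nu\to0$, uniformly in $t$.

With these weights, $\min_{[0,\eta]}G$ is positive for $t=0$ and negative for $t=2\Delta$. Choose $t$ so that it is zero. The minimum is not attained at $0$, where $G'=-\infty$. At a zero in $(0,\eta]$ we have $t\nu/(u+\nu)\ge\Delta/2$. Hence $t\ge\Delta/2$ and $u\le3\nu<\eta$.

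At any critical point of $G$ in $(0,3\nu]$,

$$
Ku^{-1/2}\ge-G_0'=\frac{t\nu}{(u+\nu)^2}\ge\frac\Delta{32\nu}.
$$

So $u=O(\nu^2)$ there, and $G''\ge-G_0'\{1/(4u)-2/\nu\}>0$ for small $\nu$. All critical points in this interval are therefore strict local minima, and there can be only one. This completes the induction.

Now take $\Sigma_1=I$, $\Sigma_0=\operatorname{diag}(x_*+\nu_i)$ and $\delta_i=\sqrt{d_i}$. By Lemma 1, $\min E=\varepsilon$, and the optimal directions are exactly $\alpha_j=(\sqrt{d_i}/(u_j+\nu_i))_i$. They have $z>0$ and distinct ratios $x<1$. They are linearly independent because the Cauchy matrix is nonsingular. ∎

**Proof of Corollary 1.** Take small disjoint closed balls $N_j$ around the $\alpha_j$ in projective space. Outside their interiors, $\min E>\varepsilon$. Since $E$ is jointly continuous in $\alpha$ and $\theta=(\delta,\Sigma_0,\Sigma_1)$, the minimum $e_j(\theta)$ over $N_j$ is attained in the interior for all nearby $\theta$. This proves part 1. The same continuity shows that $\hat\alpha^n\in\bigcup N_j$ with probability tending to one.

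At the true $\theta$, the minimizer over $N_j$ is unique and $E$ is smooth near it. By the envelope theorem, $e_j$ is differentiable there with gradient $\nabla_\theta E(\alpha_j)$. These gradients are linearly independent, because their $\delta$-components are nonzero multiples of the $\alpha_j$.

By the central limit theorem and the delta method, $\sqrt n\,(e_j(\hat\theta)-\varepsilon)_j$ converges to a nondegenerate normal vector $Z$. Hence $\mathrm P(\hat\alpha^n\in N_j)\to\mathrm P(Z_j=\min_kZ_k)>0$, however small the balls are. ∎

### A.5 The Level Curve for Small Error

Let $L=\log(1/x_*)$ and $h^2=x_*L/(1-x_*)$. The equation $\mathcal E(x_*,0)=\varepsilon$ reads

$$
2\varepsilon=2\Phi(-h/\sqrt{x_*})+2\Phi(h)-1.
$$

The first term is at most $e^{-L/2}=\sqrt{x_*}$. So, as $\varepsilon\to0$,

$$
\varepsilon\sim\sqrt{x_*L/(2\pi)},\qquad b\sim L\sim2\log(1/\varepsilon). \tag{A.5}
$$

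The next three lemmas treat small, intermediate and nearly unit variance ratios. In each, $\varepsilon$ is sufficiently small.

**Lemma 4.** *There is an absolute $c_0>0$ such that, with $R=c_0/L$, the function $F$ extends holomorphically to $\{|u|\le R\}\setminus(-\infty,0]$ and continuously to each side of the slit. Moreover:*

1. *$|uF'(u)|\le C$ on this set.*
2. *$\operatorname{Im}F(-\nu+i0)\ge c\min(1,\nu/x_*)^{3/2}$ for $0<\nu\le R$.*
3. *For $0<u\le R$, we have $\ell\le2\sqrt{u/x_*}$, and $\ell\ge1$ if $u\ge9x_*$.*

*Proof.* Put $x=x_*e^w$, and let $\eta$ be a small absolute constant. Consider the rectangle

$$
D=\{\operatorname{Re}w\ge-1,\ |\operatorname{Im}w|\le\pi+1,\ |x|\le\eta L^{-2}\}.
$$

By (2.1), the function $k=q-w$ satisfies

$$
k(0)=0,\qquad \frac{dk}{dw}=\xi\coth\xi-1,\qquad\xi^2=\frac{x(w+k)(L+k)}{(1-x)^2}.
$$

While $|k|\le1$, we have $dk/dw=O(|x|L^2)$. The integral of $|x|L^2$ along any segment in $D$ is $O(\eta)$. So $k$ continues holomorphically to $D$, and there

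$$
\ell=w+O(\eta),\qquad\ell_w=1+O(\eta).
$$

By (2.2) and (2.3), $F=\ell-(1-e^{-w})\ell_w$ and $u=xF/\ell_w$. Put

$$
F_0(w)=w-1+e^{-w},\qquad U(w)=e^wF_0(w).
$$

Then $F-F_0$ is $O(\eta)$ and vanishes to second order at $0$. By the Schwarz lemma it is $O(\eta\min(1,|w|^2))$.

The equation $(w-1)e^{w-1}=(U-1)/e$ is inverted by the principal branch of the Lambert function. The known range of this branch (Corless et al., 1996) shows that $U$ maps the interior of the convex set

$$
\Omega=\{s+it:\ |t|<\pi,\ s\ge1-t\cot t\}
$$

conformally onto $\mathbb C\setminus(-\infty,0]$. The upper boundary arc goes to the upper side of the slit.

In particular, $F_0/w^2$ has no zero on $\Omega$. It behaves like $1/w$ at infinity, so $|F_0|\asymp|w|^2/(1+|w|)$ on a neighborhood of $\Omega$ of fixed width. On this neighborhood, define

$$
V=\sqrt U=we^{w/2}(F_0/w^2)^{1/2}.
$$

Its derivative $V'=\frac12e^{w/2}(F_0/w^2)^{-1/2}$ has no zeros, and $V/V'$ and $V''/V'$ are bounded. On the part of the neighborhood inside $D$, we have $\sqrt{u/x_*}=V(w)\{1+O(\eta)\}$, with a holomorphic error term.

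Let $r$ be a small absolute constant, chosen before $\eta$. Let $w_0$ be within distance $r$ of $\Omega$, with $x_*|e^{w_0}|\le\eta L^{-2}/e$. For $|w-w_0|\le r$ we have

$$
|V(w)-V(w_0)|\ge\tfrac12|V'(w_0)||w-w_0|,\qquad|V(w)|\le C|V'(w_0)|.
$$

By Rouché's theorem, the equation $\sqrt{u(w)/x_*}=V(w_0)$ has exactly one solution in this disc, and $w=w_0+O(\eta)$. The solution is holomorphic in $w_0$, real for real $w_0$, and zero at zero. In the variable $w_0$ we therefore have

$$
u=x_*U(w_0),\qquad\ell=w_0\{1+O(\eta)\},\qquad F=F_0(w_0)+\Delta(w_0).
$$

Here $\Delta=O(\eta)$ is holomorphic, is real on the real line, and vanishes to second order at $0$.

If $w_0\in\Omega$ and $x_*|e^{w_0}|\ge\eta L^{-2}/e^2$, then $\operatorname{Re}w_0\ge L/2$, so $x_*|U(w_0)|\ge c\eta/L$. The parametrization thus covers the closed slit disc of radius $c_0/L$, with a margin of fixed width in $w_0$, when $c_0$ is a small multiple of $\eta$.

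Part 1 now follows from Cauchy's estimate for $\Delta'$ and the identity $uF'(u)=(F_0/w_0)(F_0'+\Delta')$.

For part 2, let $w_0=s+it$ with $s=1-t\cot t\ge0$ and $0<t<\pi$. Then

$$
\operatorname{Im}F_0=t-e^{-s}\sin t\ge t-\sin t\ge ct^3.
$$

Also $|\operatorname{Im}\Delta|\le C\eta t^3$. For small $t$, this follows from the Taylor series of $\Delta$ and $\operatorname{Im}w_0^2=2st=O(t^3)$. For other $t$, it follows from $\Delta=O(\eta)$. Since $\min(1,|U(w_0)|)\le Ct^2$, part 2 holds when $\eta$ is small.

Part 3 follows from $U(w_0)\ge w_0^2/2$ for $w_0\ge0$, and from $U(2)<9$. ∎

In the variable $g$, put $\gamma=(1+g)B'/(2B)$. Then (2.2) and (2.3) become

$$
\ell'=\frac{(1+g)B(1+\gamma)}g,\qquad u=x_*+\frac{g(1-g\gamma)}{1+\gamma},\qquad F'(u)=\Big(1-\frac{x_*}{g^2}\Big)B(1+\gamma)^2. \tag{A.6}
$$

**Lemma 5.** *Fix $\kappa>0$, and let*

$$
\mathcal D=\Big\{g:\ \Big|\arg\frac g{1-g}\Big|<\frac1{10},\ \Big|\frac g{1-g}\Big|>\frac\kappa b\Big\}.
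$$

*The function $B$ and the expressions (A.6) extend holomorphically to $\mathcal D$. Uniformly on $\mathcal D$, as $\varepsilon\to0$,*

$$
B=b+O_\kappa(1),\qquad u=g\tanh(bg)\{1+o(1)\},\qquad F'(u)=b\coth^2(bg)\{1+o(1)\}.
$$

*Proof.* On $\mathcal D$ we have $|g|\ge\kappa/(2b)$, $|1-g|\le1$, $|\arg g|<1/10$ and $|\arg\{g/(1-g)^2\}|<1/5$. If $|B-b|\le b/10$, then $\Theta=1+o(1)$ and $\operatorname{Re}\xi\ge0.9|\xi|$. Hence

$$
|a|\le C\Big(1+\log\frac1{|g|}\Big),\qquad|\rho|\le\frac C{|g|}\exp\Big(-\frac{b|g|}{2|1-g|^2}\Big). \tag{A.7}
$$

Integrate from $1$ along the arcs on which $\arg\{g/(1-g)\}$ is constant. On these arcs $|g|$ is monotone and $|dg|\le2\,|d|g||$. So both bounds in (A.7) have integral $O_\kappa(1)$.

By Cauchy's estimate in $B$, the map $B\mapsto b+\int_1^g(a+\rho)$ is a contraction on the holomorphic functions with $|B-b|\le b/20$. Its fixed point is $b+O_\kappa(1)$. It extends the real solution, by uniqueness for (A.1).

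Next, (A.1) gives

$$
\gamma=\frac{1-g}{gB}\,\frac{2\xi}{e^{2\xi}-1}+o(1).
$$

When $bg$ is bounded, $\xi=bg+o(1)$, and so $\gamma=\coth(bg)-1+o(1)$. When $|bg|\ge1$, both the first term and $\coth(bg)-1$ are $O(e^{-|bg|/2})$. Therefore $1+\gamma=\coth(bg)+o(1)$ and $g\gamma=o(1)$, uniformly on $\mathcal D$. Finally, $|\coth(bg)|$ is bounded above and away from zero on $\mathcal D$, and $x_*$ is exponentially small in $b$. Substitution in (A.6) completes the proof. ∎

**Lemma 6.** *If $m\in\mathcal S_1$ and $m\le M$, then fewer than $n=\lceil b^2\rceil$ contacts have $1-1/b<g<1$.*

*Proof.* The same contraction argument shows that $\bar B$ is holomorphic on $|g-1|\le1/2$, with $\bar B=b+O(1)$ and $\bar B'=O(1)$. Define $\bar\ell'$ and $\bar u=g+O(1/b)$ from $\bar B$ by (A.6), and put

$$
G(g)=\ell'-m(u),\qquad\bar G(g)=\bar\ell'-m(\bar u).
$$

Since $m(u_{\max})\le M(u_{\max})=2b$, both $|m|$ and $|m'|$ are at most $Cb$ on $\operatorname{Re}u\ge1/3$. Hence $|\bar G|\le Cb$ on the disc.

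On the part of the disc in $\mathcal D$, apply (A.7) and Gronwall's inequality along the arcs above. This bounds $|B-\bar B|$ and $|B'-\bar B'|$, and hence $|G-\bar G|$, by $C\exp\{-b/(4|1-g|^2)\}$. For $0<d<1/b$ and $j\le n$, Cauchy's estimate on the disc of radius $d/20$ about $1-d$ gives

$$
\frac{|(G-\bar G)^{(j)}(1-d)|}{j!}\le C\Big(\frac{20}d\Big)^je^{-b/(5d^2)}\le Ce^{-b^3/10}.
$$

Suppose $G$ has $n$ zeros in $(1-1/b,1)$. Then all divided differences of $\bar G$ at these zeros are at most $Ce^{-b^3/10}$ in absolute value. Also $|\bar G^{(n)}|/n!\le Cb\,4^n$ on $[7/8,1]$. Newton's interpolation formula at $g_0=7/8$ yields

$$
|\bar G(g_0)|\le Ce^{-b^3/10}+Cb\,2^{-n}. \tag{A.8}
$$

On the other hand, let $u_0=\bar u(g_0)$, and let $x$ correspond to $u_0$ under (2.2). By Lemma 5, $\sqrt x\in[0.85,0.9]$. The function $\bar\ell$ is concave on $[1/2,1]$, since $\bar\ell/b\to(1+\sqrt x)^2$ with all derivatives. As in Lemma 2,

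$$
\bar G(g_0)\ge\bar\ell'(g_0^2)-M(u_0)\ge\frac{\bar\ell(x)-\ell(x)}{x-x_*+u_0}\ge e^{-Cb}.
$$

The last step uses (A.2), in which $k$ is bounded and $\rho\ge e^{-Cb}$ on $[0.9,0.95]$. This contradicts (A.8) for large $b$. ∎

### A.6 Proof of Proposition 2

*A linear functional.* Let $R$ be as in Lemma 4. Define the positive measure $d\omega=\operatorname{Im}F(-\nu+i0)\,d\nu/(\pi\nu)$ on $(0,R]$. For real rational functions $\varphi$ with no poles on $[0,R]$ or on $|\nu|=R$, put

$$
\mathcal L(\varphi)=\int_0^R\varphi\,d\omega-\frac1{2\pi i}\oint_{|\zeta|=R}\varphi(-\zeta)\,\frac{F(\zeta)-F(R/2)}\zeta\,d\zeta .
$$

This is a real number. By Lemma 4(1), the second term is at most $C\max_{|\nu|=R}|\varphi|$ in absolute value.

The function $M=F/u$ is bounded near $0$ by (A.3). Apply Cauchy's formula and Cauchy's theorem to $M$ on the slit disc. Using $\oint d\zeta/\{\zeta(\zeta-u)\}=0$, we obtain

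$$
\mathcal L\Big(\frac1{\nu+u}\Big)=M(u)\quad(0<u<R),\qquad\mathcal L(1)=F(R/2). \tag{A.9}
$$

*Positivity.* Let $\mathcal X$ be the real span of $1$ and the functions $\varphi_j=1/(\nu+u_j)$. Put $A=\sum_j\sqrt{u_j}$ and $Y=\sqrt R/A$. By (A.5), $Y\ge c/(p\varepsilon)$. So $Y$ exceeds any given constant if $c_1$ is small. We claim that

$$
\max_{|\nu|=R}|\chi|^2\le\frac{CI}{\log Y},\qquad I=\int_0^R\chi^2d\omega,\qquad\chi\in\mathcal X. \tag{A.10}
$$

Substitute $\nu=A^2y^2$. Since $A^2\ge x_*$, Lemma 4(2) gives $d\omega\ge c\min(y^2,1/y)\,dy$ on $(0,Y]$. The function

$$
\psi(y)=\frac{y\,\chi(A^2y^2)}{1+y^2}
$$

is rational and vanishes at infinity. Its poles are simple and lie among $\pm is_j$, where $s_0=1$ and $s_j=\sqrt{u_j}/A$. Note that $\sum_{j=0}^ps_j=2$.

In $L^2(\mathbb R)$, the space of such functions has the Takenaka–Malmquist orthonormal basis $e_j(\pm y)$, where

$$
e_j(y)=\frac{\sqrt{s_j/\pi}}{y+is_j}\prod_{k<j}\frac{y-is_k}{y+is_k}.
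$$

For complex $|y|\ge4$ we have $|e_j(y)|^2\le Cs_j/|y|^2$. Hence $|\psi(y)|\le C\|\psi\|_2/|y|$ there. For large $Y$, it follows that

$$
\|\psi\|_2^2\le2\int_{-Y}^Y\psi^2\,dy\le CI.
$$

Thus $|\chi|\le C\sqrt I$ on $|y|\ge4$. The Schwarz lemma at infinity improves this to $|\chi-\chi(\infty)|\le C\sqrt I\,|y|^{-2}$. Consequently,

$$
\chi(\infty)^2\log(Y/4)\le\int_4^Y(2\chi^2+CIy^{-4})\frac{dy}y\le CI .
$$

The last two bounds prove (A.10).

By (A.10), the positive term of $\mathcal L$ dominates when $c_1$ is small. Precisely, for every nonzero $\chi\in\mathcal X$,

$$
\mathcal L(h\chi^2)>0\qquad\text{whenever}\qquad0<\max_{|\nu|=R}|h|\le3\inf_{(0,R]}h. \tag{A.11}
$$

This applies to $h=1$, to $h=2R-\nu$, and to $h=1/(\nu+u)$ with $0<u\le R/2$. It also applies to $h=1/\nu$ when $\chi(0)=0$.

*The model.* Identify $\alpha\in\mathbb R^p$ with $\varphi=\sum\alpha_j\varphi_j$. By (A.9) and partial fractions, (4.1) says that

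$$
\alpha^T\delta=\mathcal L(\varphi),\qquad\alpha^T\Sigma_1\alpha=\mathcal L(\varphi^2),\qquad\alpha^T(\Sigma_0-x_*\Sigma_1)\alpha=\mathcal L(\nu\varphi^2).
$$

Both $\varphi$ and $\nu\varphi$ lie in $\mathcal X$. So (A.11) gives

$$
0\prec x_*\Sigma_1\prec\Sigma_0\prec(x_*+2R)\Sigma_1\prec\Sigma_1 .
$$

Now $m(u)=\max_\varphi\{2\mathcal L(\varphi)-\mathcal L((\nu+u)\varphi^2)\}$. For $0<u\le R/2$, this gives

$$
M(u)-m(u)=\min_\varphi\mathcal L\Big(\frac{\{1-(\nu+u)\varphi\}^2}{\nu+u}\Big)\ge0 .
$$

By (A.11), equality holds exactly when $\varphi=1/(\nu+u)$, that is, when $u=u_j$ and $\varphi=\varphi_j$ for some $j$. For $u>R/2$, we use $\mathcal L((1-\varphi)^2)\ge0$ and the monotonicity of $F$ to get

$$
um(u)<\delta^T\Sigma_1^{-1}\delta=\max_\varphi\{2\mathcal L(\varphi)-\mathcal L(\varphi^2)\}\le\mathcal L(1)=F(R/2)<uM(u).
$$

By Lemma 1, $\min E=\varepsilon$, and the optimal directions are exactly the coordinate axes. Each has $J\ge z\ge1$ by Lemma 4(3). ∎

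### A.7 Proofs of Theorem 3 and Corollary 2

Proposition 2 gives both lower bounds, and the upper bound in Corollary 2 follows from that in Theorem 3. The ratio $J$ is unchanged when the classes are exchanged, and $J\le2z$. By Lemma 1, it therefore suffices to bound the sum of $z=\ell$ over the contacts.

**Fixed $\varepsilon$.** Take any sequence of models with $\min E=\varepsilon$, and let $m_n$ be the associated functions. It is enough to show that the sums are bounded along a subsequence. Since $m_n(1)\le M(1)$, we may assume that $m_n\to m\in\mathcal S_1$, with $m\le M$. Fix $r<1/2$ so small that $M(v^2)$ extends holomorphically to $|v|\le2r$.

The number of contacts in $[r^2,u_{\max}]$ is bounded in $n$. Otherwise, unboundedly many would cluster at one point. By Rolle's theorem, all derivatives of $M-m$ would vanish there, contrary to Lemma 2.

On the disc $|v-r|<r$ we have $\cos\arg v\ge|v|/(2r)$. By (A.4), the functions $v^3\{M(v^2)-m_n(v^2)\}$ are uniformly bounded there. By Lemma 2, their limit is nonzero at some $v_0\in[r/2,r]$. Lemma 3(1) then bounds $\sum\sqrt{u_j}$ over the contacts $u_j\le r^2$, and (A.3) bounds the corresponding sum of $\ell$. Hence $S(\varepsilon)<\infty$.

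**Small $\varepsilon$.** Take any sequence of models whose optimal errors $\varepsilon_n$ tend to zero. It is enough to show that the sum is $O(1/\varepsilon_n)$ along a subsequence, so implied constants may now depend on the sequence. We mostly omit the index $n$. Put

$$
f=um,\qquad N=b+f'(1/b),\qquad\psi_n(\tau)=\frac{f'(\tau/b)}N,\qquad G=\frac{F'-f'}N .
$$

Since $f\le F$, every contact in $(0,u_{\max})$ is a zero of $G$. Also $\psi_n\in\mathcal S_2$ and $b/N+\psi_n(1)=1$. Passing to a subsequence, we may assume that $b/N\to\vartheta$ and $\psi_n\to\psi\in\mathcal S_2$, with $\vartheta+\psi(1)=1$.

By Lemma 5, for each fixed $\sigma>0$, the value of $G$ at $g=\sigma/b$ tends to

$$
G_\infty(\sigma)=\vartheta\coth^2\sigma-\psi(\sigma\tanh\sigma).
$$

This analytic function is not identically zero. That is clear if $\vartheta=0$. Suppose $\vartheta>0$ and $G_\infty\equiv0$. Then $\psi(\tau)-\psi(\infty)=\vartheta/\sinh^2\sigma$ is positive and decays exponentially in $\tau=\sigma\tanh\sigma$. But $\tau^2\{\psi(\tau)-\psi(\infty)\}$ is nondecreasing for every $\psi\in\mathcal S_2$, which is a contradiction.

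We can therefore fix $\sigma_0$ with

$$
G_\infty(\sigma_0)\ne0,\qquad c_0/16<\sigma_0\tanh\sigma_0<c_0/4 .
$$

Let $r=\sqrt R/2$, so that $br^2\to c_0/4$. For large $n$, the point $g=\sigma_0/b$ corresponds to $u=v_0^2$ with $v_0\in[r/2,r]$. The following three ranges thus cover all contacts.

*Contacts with $u\le r^2$.* By Lemma 4(1) and (A.4), the functions $(v/r)^6G(v^2)$ are uniformly bounded on $|v-r|<r$. At $v_0$ they are bounded away from zero. Lemma 3(1) gives $\sum\sqrt{u_j}=O(\sqrt R)$. By Lemma 4(3) and (A.5), these contacts contribute

$$
O\big(\sqrt{R/x_*}\big)=O\big((x_*L)^{-1/2}\big)=O(1/\varepsilon).
$$

*Contacts with $\sigma_0/b\le g\le1-1/b$.* Apply Lemma 5 with $\kappa=\sigma_0/2$. On $\mathcal D$, the quantity $|bu|$ is bounded below, and $|\arg u|\le3\pi/4$ because $\operatorname{Re}\tanh(bg)>0$. By (A.4), $G$ is a uniformly bounded holomorphic function of $g\in\mathcal D$. In the variable $\log\{g/(1-g)\}$, the present range is a segment of length $O(\log b)$ whose $1/10$-neighborhood lies in the domain. By Lemma 3(2), it contains $O(b^C)$ contacts.

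*Contacts with $g>1-1/b$.* By Lemma 6, there are at most $\lceil b^2\rceil$ of these.

Every contact has $\ell\le\ell(1)=4b$. So the last two ranges contribute at most a power of $b\sim2\log(1/\varepsilon)$, which is $o(1/\varepsilon)$. Hence $\limsup_{\varepsilon\to0}\varepsilon S(\varepsilon)<\infty$. ∎
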